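\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Rolling Averages of Long Autoregressions:\\ The Exact Range and Rate of the Normal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rolling average is the mean of the superfluous coefficients of an $\mathtt{AR}(m)$ model fitted to $n$ observations of a Gaussian $\mathtt{AR}(p)$ process. It is known to be asymptotically normal for fixed $m$. For the least squares fit, we prove a one-term Edgeworth expansion that is uniform in $p<m\le n/2$. The Kolmogorov distance to the normal law is at most $C\sqrt{m/n}$, and it is equivalent to $(e\sqrt{2\pi})^{-1}\sqrt{m/n}$ whenever $m\to\infty$ and $m=o(n)$. The normal approximation is valid for all orders up to $\bar p$ if and only if $\bar p=o(n)$. When $m/n$ tends to a small positive constant, there is a limit law that does not depend on the model and is not normal.
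\end{abstract}

\section{Introduction}

Long time series are often analyzed through autoregressive (\texttt{AR}) models of high order. Such fits are used to identify the order of a process, and they form the first stage of Durbin's method for \texttt{ARMA} estimation \cite{Durbin}. The orders involved grow with the amount of data, so it matters how far the usual distribution theory can be trusted.

Eshragh, Livingston, McCarthy McCann and Yerbury \cite{Rollage} proposed the \texttt{Rollage} algorithm for order identification. It fits every order $m$ up to a large bound $\bar p$ and tests the mean of the over-fitted coefficients, which they call the \emph{rolling average}. Their main theorem gives its normal limit, with an explicit variance, when $m$ is fixed and the sample size $n$ tends to infinity. The theorem gives no error bound and does not say how large $\bar p$ may be.

Growing orders were studied by Berk \cite{Berk} and by Lewis and Reinsel \cite{LR}. They treat a wider class of processes, and obtain normal limits for linear combinations of the coefficients when $m^3/n\to0$. Jirak \cite{Jirak} constructed simultaneous confidence bands for Yule--Walker estimates of increasing order. For fixed order, the bias and the Edgeworth expansion of least squares are classical \cite{SS,Bose}. Sun and Kaplan \cite{SK} considered orders proportional to $n$ for Yule--Walker estimates of the long-run variance.

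The usual proofs of normality replace the sample covariance matrix of the regressors by its expectation. This step fails near the linear range. Onatski and Kargin \cite{OK} showed that, for Gaussian white noise, the smallest eigenvalue of that matrix tends to zero when $m/n$ has a positive limit. By a diagonal argument, the same happens along some sequences $m=o(n)$. We instead compare the fit with another fit that has the same ratio $m/n$ but a much smaller sample size. The contributions are the following:

\begin{enumerate}
\item[(i)] We prove an Edgeworth expansion for the rolling average, uniformly in the fitted order.
\item[(ii)] We deduce a Berry--Esseen bound of order $\sqrt{m/n}$, with its exact asymptotic constant.
\item[(iii)] We show that $\bar p=o(n)$ is necessary and sufficient for the normal approximation to hold at all orders up to $\bar p$, and we obtain a non-normal limit just beyond this range.
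\item[(iv)] We show that a logarithmic transformation removes the leading error.
\end{enumerate}

Section~\ref{sec:back} recalls the model and the theorem of \cite{Rollage}. Section~\ref{sec:res} states the new results, and Section~\ref{sec:con} lists what remains open. All proofs are in Appendix~\ref{sec:app}.

\subsubsection*{Notation}
We write $\Phi$ for the standard normal distribution function and $\Phi'$ for its density. The symbols $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ denote the $\ell_2$, $\ell_1$, $\ell_\infty$ norms and the induced operator norms, while $\|X\|_{L^q}=(\Ex|X|^q)^{1/q}$. A star denotes the adjoint. On a cyclic group or a circle, $|\cdot|$ is the distance to zero. The positive constants $C$ and $\kappa$ may change from line to line and never depend on $n$ or $m$.

\section{Background}\label{sec:back}

\subsection{Autoregressive Models}
Throughout, $Y_1,\dots,Y_n$ are observations of the stationary process
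\[
Y_t=\phi_1Y_{t-1}+\dots+\phi_pY_{t-p}+W_t ,
\]
where the $W_t$ are independent $N(0,\sigma_W^2)$ variables. The parameters are fixed, and $p=0$ is allowed. The process is \emph{causal}: the polynomial $\phi(z)=1-\sum_k\phi_kz^k$ has no zero in $|z|\le1$. Hence $\phi(1)>0$, and the coefficients of $1/\phi(z)=\sum_{k\ge0}\psi_kz^k$ decay exponentially. The eigenvalues of the $m\times m$ autocovariance matrix $\Gamma_m$ are bounded away from $0$ and $\infty$.

We use the estimator computed by \texttt{Rollage}, namely the conditional maximum likelihood estimate $(\hat\phi_1^{(m)},\dots,\hat\phi_m^{(m)})$. It minimizes
\[
\sum_{t=m+1}^n\Big(Y_t-\sum_{s=1}^m\beta_sY_{t-s}\Big)^2 ,
\]
and it is almost surely unique for $m\le n/2$.

\subsection{Rolling Average}

\begin{definition}[Rolling Average \cite{Rollage}]
For $m>p$, let $\bar\phi_{p,m}=(m-p)^{-1}\sum_{s=p+1}^m\hat\phi_s^{(m)}$.
\end{definition}

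\begin{theorem}[Fixed Fitted Order \cite{Rollage}]\label{thm:old}
Let $\mathbf 1\in\mathbb R^m$ be the indicator vector of $\{p+1,\dots,m\}$, and define $\sigma_{p,m}>0$ by the first equality below. Then
\begin{equation}\label{eq:var}
(m-p)^2\sigma_{p,m}^2=\sigma_W^2\,\mathbf 1^{\top}\Gamma_m^{-1}\mathbf 1=\sum_{k=0}^{m-p-1}\big(1-\phi_1-\dots-\phi_{\min(k,p)}\big)^2 .
\end{equation}
For fixed $m$, the statistic $Z_{n,m}=\sqrt n\,\bar\phi_{p,m}/\sigma_{p,m}$ converges in law to $N(0,1)$.
\end{theorem}

The theorem is phrased in \cite{Rollage} for maximum likelihood; for fixed $m$, the exact and conditional estimates have the same limit. We use only the identity \eqref{eq:var}. Its right side is at least $1$ and equals $m\phi(1)^2+O(1)$.

\section{Theoretical Results}\label{sec:res}

\subsection{Normal Approximation at All Orders}

\begin{theorem}[Uniform Edgeworth Expansion]\label{thm:main}
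For every $\eps>0$ there is a constant $C$, depending only on $\eps$ and the polynomial $\phi$, such that for all $n$ and all $p<m\le n/2$,
\begin{equation}\label{eq:main}
\sup_x\Big|\Pr(Z_{n,m}\le x)-\Phi(x)-\frac12\sqrt{\frac mn}\,x^2\Phi'(x)\Big|
\le C\Big[\Big(\frac mn\Big)^{1-\eps}+\frac{\log^2(2m)}{\sqrt n}\Big].
\end{equation}
\end{theorem}

\begin{corollary}[Exact Rate and Range]\label{cor:range}
Let $\Delta_{n,m}=\sup_x|\Pr(Z_{n,m}\le x)-\Phi(x)|$.
\begin{enumerate}
\item[(a)] For all $p<m\le n/2$, we have $\Delta_{n,m}\le C\sqrt{m/n}$.
\item[(b)] If $m\to\infty$ and $m/n\to0$, then $\sqrt{n/m}\,\Delta_{n,m}\to1/(e\sqrt{2\pi})$.
\item[(c)] Let $p<\bar p_n\le n/2$. Then $\max_{p<m\le\bar p_n}\Delta_{n,m}\to0$ if and only if $\bar p_n/n\to0$.
\end{enumerate}
\end{corollary}

The failure in (c) cannot be repaired by changing the mean and the variance.

\begin{theorem}[Proportional Fitted Order]\label{thm:prop}
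There are an absolute constant $\lambda_*>0$ and probability laws $\mathcal L_\lambda$, $0<\lambda<\lambda_*$, such that $Z_{n,m}$ converges in law to $\mathcal L_\lambda$ whenever $m/n\to\lambda$. The law $\mathcal L_\lambda$ does not depend on $p$, $\phi$ or $\sigma_W$, and it is not a normal law.
\end{theorem}

\subsection{Consequences for the \texttt{Rollage} Boundaries}

The correction in \eqref{eq:main} is even in $x$. It therefore cancels from the two-sided probability $\Pr(|Z_{n,m}|\le1.96)$, whose error is at most twice the right side of \eqref{eq:main}. Each tail separately is wrong by a multiple of $\sqrt{m/n}$, and the next result corrects this.

\begin{corollary}[Logarithmic Rolling Average]\label{cor:log}
Let $Z^{\log}_{n,m}=-\sqrt{n/m}\,\log(1-\sqrt{m/n}\,Z_{n,m})$, with value $+\infty$ if the argument is not positive. Then $\sup_x|\Pr(Z^{\log}_{n,m}\le x)-\Phi(x)|$ is bounded by the right side of \eqref{eq:main}, with a larger $C$.
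\end{corollary}

\section{Conclusion}\label{sec:con}

The normal limit of the rolling average extends from fixed orders to all orders $o(n)$, and this range is the largest possible. The error has exact order $\sqrt{m/n}$ as $m$ grows within it. The proofs use Gaussian noise, as in \cite{Rollage}, through the independence of its Fourier coefficients. Other noise distributions, the exact maximum likelihood estimate at growing order, and the limit law for $\lambda_*\le\lambda<1/2$ are not treated here.

\appendix
\section{Technical Lemmas, Propositions and Proofs}\label{sec:app}

\subsection{Proof of Theorem \ref{thm:main}}

Proposition~\ref{pro:short} proves the theorem for $m\le n^{2/3}$ by a direct expansion. For larger $m$, Proposition~\ref{pro:white} reduces the problem to white noise, and Proposition~\ref{pro:compare} reduces the sample size until Proposition~\ref{pro:short} applies. Lemmas~\ref{lem:local}--\ref{lem:iso} supply the estimates for these two reductions.

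Several ideas are borrowed. Lemma~\ref{lem:local} uses the alternation argument of Chebyshev approximation; lower bounds for circulant designs through trigonometric polynomials appear in \cite{OK}. Commutators with Fourier projections, as in Lemma~\ref{lem:decay}, are used for orthogonal polynomials in \cite{DR}. Combining decay of an inverse with a Poincar\'e inequality, as in Lemma~\ref{lem:iso}, is a method of stochastic homogenization \cite{GO}.

We use four standard tools, with $q\ge2$:
\begin{itemize}
\item the Marcinkiewicz--Zygmund inequality $\|\sum X_i\|_{L^q}\le C_q(\sum\|X_i\|_{L^q}^2)^{1/2}$ for independent centered variables;
\item the Gaussian Poincar\'e inequality $\|H-\Ex H\|_{L^q}\le C_q\|\nabla H\|_{L^q}$;
\item the dimension-free equivalence of $L^q$ norms on Gaussian polynomials of bounded degree;
\item Esseen's smoothing inequality \cite[Section XVI.3]{Feller}.
\end{itemize}

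By scaling, let $\sigma_W=1$. Put $c=m/n$ and $K=n/m$. The bound \eqref{eq:main} is trivial when $c$ exceeds a fixed constant, so we may assume that $K$, and hence $n$, is large. The next definition is adapted from \cite{EKY}.

\begin{definition}[Stochastic Domination]
For deterministic $a>0$, write $X\prec a$ or $X=O_\prec(a)$ if for all $\eps,D>0$ there are $c_0,C>0$ such that $\Pr(|X|>n^\eps a)\le Cn^{-D}$ whenever $m\le c_0n$, uniformly over the stated range of $m$ and all other indices.
\end{definition}

Note that $c_0$ may depend on $\eps$ and $D$. The relation is preserved by products, and by sums and maxima over polynomially many indices. Suppose that $a\ge n^{-C}$ and $\|X\|_{L^q}\le C_qn^C$ for all $q$. Then, by the inequalities of H\"older and Markov, $X\prec a$ if and only if $\|X\|_{L^q}\prec a$ for every $q$.

\paragraph{Least squares in the frequency domain.}
Put $\zeta=e^{2\pi i/n}$ and write a function $g:\mathbb Z_n\to\mathbb C^2$ as $g(j)=\sum_{s\in\mathbb Z_n}\check g_s\zeta^{js}$. Let $\langle g,h\rangle=\sum_jg(j)^*h(j)$, so that $\|g\|^2=n\sum_s|\check g_s|^2$. Let $\cP$ be the space of functions whose coefficients $\check g_s$ vanish outside $\{1,\dots,m\}$. The orthogonal projection $P$ onto $\cP$ satisfies
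\begin{equation}\label{eq:P}
P(j,l)=\frac1n\sum_{s=1}^m\zeta^{(j-l)s},\qquad |P(j,l)|\le\frac C{K+|j-l|},\qquad \|P\|_1=\|P\|_\infty\le C\log(2m).
\end{equation}
Let $\ee$ be the constant function $(1,0)^\top$. Let $u$ equal $(1,0)^\top$ at $j=0$ and vanish elsewhere. Define
\[
w_j=\frac1{\sqrt n}\sum_{t=1}^nW_t\zeta^{jt},\qquad v_j=(w_j,1),\qquad V_j=v_j^*v_j,\qquad
E_j=V_j-I=\begin{pmatrix}|w_j|^2-1&\bar w_j\\ w_j&0\end{pmatrix}.
\]
We regard $V$ and $E$ as multiplication operators. We have $w_{-j}=\bar w_j$, and the variables belonging to distinct classes $\{j,-j\}$ are independent. Each $w_j$ is standard complex normal, except that it is standard real normal when $2j=0$. In particular, $\Ex E_j=0$.

Suppose that $F\in\ee+\cP$ has first component $1-\sum_s\beta_s\zeta^{js}$. For $m<t\le n$, the $t$-th coefficient of $j\mapsto v_jF(j)$ is $n^{-1/2}(W_t-\sum_s\beta_sW_{t-s})$. The second component of $F$ can be chosen to cancel the coefficients with $1\le t\le m$. Fitting an $\mathtt{AR}(m)$ model to $W_1,\dots,W_n$ therefore amounts to minimizing $\langle F,VF\rangle$ over $\ee+\cP$. From now on $F$ is the minimizer, so $PVF=0$. The sum of the fitted coefficients is
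\[
S_{n,m}=1-\langle u,F\rangle .
\]

Define $V^Y$ and $F^Y$ in the same way from $Y_1,\dots,Y_n$. Filtering these data circularly by $\phi$ gives $W_t$ for $p<t\le n$. Their Fourier transform multiplied by $\phi(\zeta^j)$ is thus
\begin{equation}\label{eq:end}
w_j+n^{-1/2}\sum_{t=1}^p\pi_t\zeta^{jt},
\end{equation}
where the $\pi_t$ are centered Gaussian variables of bounded variance. With $M_j=\operatorname{diag}(\phi(\zeta^j),1)$, it follows that
\begin{equation}\label{eq:VY}
V^Y=(M^{-1})^*(V+\Lambda)M^{-1},\qquad \|\Lambda_j\|_{L^q}\le C_qn^{-1/2},
\end{equation}
where $V_j+\Lambda_j$ is $V_j$ with $w_j$ replaced by \eqref{eq:end}.

\begin{proposition}[Moderate Orders]\label{pro:short}
The bound \eqref{eq:main} holds for $p<m\le n^{2/3}$.
\end{proposition}

\begin{proof}
Put $\varrho=n^{-1/2}\log^2(2m)$, so that $\varrho\le C\sqrt c$.

\emph{Step 1: deterministic preparations.}
Let $\Pi$ be the orthogonal projection onto $M^{-1}\cP$. It acts as $P$ on second components. The first components are spanned by $\zeta^{js}$, $1\le s\le m-p$, together with $\zeta^{js}/\phi(\zeta^j)$, $m-p<s\le m$. Up to errors $O(e^{-\kappa n})$, these two groups are orthogonal and the second has Gram matrix $n\Gamma_p$. Hence $\Pi-P$ is a sum of $2p$ operators $\pm n^{-1}\chi\chi^*$ with $\sum_s|\check\chi_s|\le C$. In particular $\Pi(j,l)=P(j,l)+O(1/n)$, and $\Pi$ obeys the bounds in \eqref{eq:P}.

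Let $a(j)=n^{-1}\sum_{s=p+1}^m\zeta^{js}\ee$ and $b=\Pi M^*a$. We identify $b$ with its first component, which satisfies $b(-j)=\overline{b(j)}$. The function $M^*a$ lies in $\cP$. Its $m$ coefficients are $O(1/n)$, and all but at most $2p$ of them equal $\phi(1)/n$. Therefore
\begin{equation}\label{eq:b}
b(j)=\phi(1)P(j,0)+O(1/n),\qquad \|b\|\le C\sqrt c,\qquad\|b\|_1\le C\log(2m).
\end{equation}
Unit vectors of $M^{-1}\cP$ have exponentially small coefficients outside $[1,n/4]$. So $\Pi\ee$, $\sum_jb(j)$ and $\sum_jb(j)^2$ are $O(e^{-\kappa n})$. Moreover $\|b\|^2=\max_{g\in\cP}|\langle a,g\rangle|^2/\|M^{-1}g\|^2$, and the functions $\zeta^{js}/\phi(\zeta^j)$, $1\le s\le m$, have Gram matrix $n\Gamma_m+O(e^{-\kappa n})$. By \eqref{eq:var},
\[
\varsigma^2:=2\sum_j(\operatorname{Re}b(j))^2=n^{-1}(m-p)^2\sigma_{p,m}^2+O(e^{-\kappa n}),\qquad \frac{\phi(1)}{\varsigma}=\frac{1+O(1/m)}{\sqrt c}.
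\]
Put $\alpha_j=\operatorname{Re}b(j)/\varsigma$ and $\alpha^0_j=(2n\sqrt c)^{-1}\sum_{1\le|s|\le m}\zeta^{js}$. Then
\begin{equation}\label{eq:alpha}
2\|\alpha\|^2=1,\qquad\|\alpha\|_\infty+\|\alpha^0\|_\infty\le C\sqrt c,\qquad\|\alpha-\alpha^0\|\le Cm^{-1/2}.
\end{equation}
Orthogonality of the characters gives
\begin{equation}\label{eq:count}
\begin{aligned}
&\sum_jP(0,j)=0,&&\sum_jP(0,j)P(j,-j)=\frac{\lfloor m/2\rfloor}n,\\
&\sum_j(\alpha_j^0)^3=\frac{3m(m-1)}{8n^2c^{3/2}},\qquad&&\sum_{j,l}P(0,j)\alpha^0_jP(j,l)\alpha^0_l=\frac{m(m-1)}{4n^2c}.
\end{aligned}
\end{equation}

\emph{Step 2: stochastic expansion.}
Write $F^Y=M(\ee+f)$ with $f\in M^{-1}\cP$, and let $E'=E+\Lambda$. Then
\[
(m-p)\bar\phi_{p,m}=-\langle b,f\rangle,\qquad f=-\Pi\ee-\Pi E'\ee-\Pi E'\Pi f .
\]
The Marcinkiewicz--Zygmund inequality and \eqref{eq:P} give
\begin{equation}\label{eq:entries}
\|(\Pi E\ee)(j)\|_{L^q}\le C_q\sqrt c,\qquad\|(\Pi E\Pi)(j,l)\|_{L^q}\le\frac{C_q\sqrt c}{K+|j-l|}.
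\end{equation}
Since $n^{-1/2}\le\sqrt c$, both $\|\Pi E'\ee\|_\infty$ and $\|\Pi E'\Pi\|_\infty$ are $O_\prec(\sqrt c)$. Since $\sqrt c\le n^{-1/6}$, the Neumann series yields
\[
(m-p)\bar\phi_{p,m}=\langle b,E'\ee\rangle-\langle b,E'\Pi E'\ee\rangle+O_\prec(c^{3/2}).
\]
By \eqref{eq:end}, $\|\langle b,\Lambda\ee\rangle\|_{L^2}\le Cn^{-1/2}\|b\|+Cn^{-1}\|b\|_1\le C\sqrt{c/n}$. Replacing $E'$ by $E$ in the second term changes it by
$\langle b,\Lambda\Pi E\ee\rangle+\langle b,\Pi E\Pi\Lambda\ee\rangle+\langle b,\Lambda\Pi\Lambda\ee\rangle$.
This has $L^2$ norm $O(\sqrt c\,\varrho)$, by \eqref{eq:VY}, \eqref{eq:b}, \eqref{eq:entries} and H\"older's inequality entry by entry.

For deterministic coefficients, the variable $X=\sum_{j,l}[A_{jl}(|w_j|^2-1)(|w_l|^2-1)+A'_{jl}\bar w_jw_l]$ satisfies
\[
\Ex X=\sum_j(A_{jj}+A_{j,-j}+A'_{jj}),\qquad\operatorname{Var}X\le C\sum_{j,l}(|A_{jl}|^2+|A'_{jl}|^2).
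\]
Indeed, two summands are uncorrelated unless they involve the same classes. For $\langle Pu,EPE\ee\rangle$ we have $A_{jl}=A'_{jl}=P(0,j)P(j,l)$, so the mean is $\lfloor m/2\rfloor/n$ and the variance is $O(c^2)$. For $\langle b,E\Pi E\ee\rangle-\phi(1)\langle Pu,EPE\ee\rangle$, the coefficients are at most
\[
\frac Cn\Big(\frac1{K+|j|}+\frac1{K+|j-l|}\Big).
\]
Its variance is thus $O(c/n)$, and its mean is $O(n^{-1}\log(2m))$. For the diagonal part of the mean we used $\Pi(j,j)=c+O(1/n)$, the smallness of $\sum_jb(j)$, and $\sum_jP(0,j)=0$. Dividing by $\varsigma$, we obtain
\begin{equation}\label{eq:U}
\begin{gathered}
Z_{n,m}=U+O_\prec(c),\qquad U=U_1+\sqrt c\,U_2+U_3,\\
U_1=\sum_j\alpha_j(|w_j|^2-1),\qquad U_2=-c^{-1}\langle Pu,EPE\ee\rangle .
\end{gathered}
\end{equation}
Here $U_2$ and $U_3$ are real Gaussian polynomials of degree at most four, with $\|U_2\|_{L^2}\le C$ and $\|U_3\|_{L^2}\le C\varrho$.

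\emph{Step 3: decay of characteristic functions.}
Since $\alpha$ is even, we can choose independent standard normal coordinates in which $U_1=\sum_j\alpha_j(N_j^2-1)$. Let $\cD=\sum_j\alpha_jN_j\,\partial/\partial N_j$. Integration by parts gives $\Ex[U_1H]=\Ex[\cD H]$. For polynomials of bounded degree, $\|\cD H\|_{L^2}\le C\|H\|_{L^2}$, because $|\cD H|\le(\sum\alpha_j^2N_j^2)^{1/2}|\nabla H|$ and $\Ex|\nabla H|^2\le\deg(H)\,\Ex|H|^2$.

Let $T=U_1+r(U-U_1)$ with $0\le r\le1$. As $\cD U_1=2\sum\alpha_j^2N_j^2$, \eqref{eq:alpha} gives $\|1-\cD T\|_{L^2}\le C\sqrt c$. Applying the integration by parts to $He^{itT}$ gives
\[
\Ex[He^{itT}]=\Ex\Big[\Big((1-\cD T)H+\frac{U_1H-\cD H}{it}\Big)e^{itT}\Big].
\]
After $k$ iterations,
\begin{equation}\label{eq:ibp}
|\Ex[He^{itT}]|\le C_{k,\deg H}\,\min\{1,(\sqrt c+|t|^{-1})^k\}\,\|H\|_{L^2}.
\end{equation}

\emph{Step 4: the correction term.}
Let $|t|\le c^{-1/8}$. Taylor's formula in $r$ and \eqref{eq:ibp} give
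\[
\Ex e^{itU}=\Ex e^{itU_1}+it\sqrt c\,\Ex[U_2e^{itU_1}]+O\big((c+\varrho)|t|(1+|t|)^{-2}\big).
\]
By \eqref{eq:alpha} and \eqref{eq:count},
\[
\log\Ex e^{itU_1}=\sum_j\big[-it\alpha_j-\tfrac12\log(1-2it\alpha_j)\big]=-\frac{t^2}2-\frac i2\sqrt c\,t^3+O(n^{-1/2}|t|^3+ct^4).
\]
With $s_j=(1-2it\alpha_j)^{-1}$, independence of the classes gives
\[
\frac{\Ex[U_2e^{itU_1}]}{\Ex e^{itU_1}}=-\frac1c\sum_{j,l}P(0,j)P(j,l)\big[(s_j-1)(s_l-1)+(s_j^2+s_j)\delta_{jl}+s_j^2\delta_{j,-l}\big].
\]
In the last two terms, replacing $s_j$ by $1$ costs at most $C|t|\sum_j|P(0,j)\alpha_j|\le C\sqrt c\,|t|$. In the first term we replace $s_j-1$ by $2it\alpha_j^0$. For this we use $|\sum_{j,l} P(0,j)x_jP(j,l)y_l|\le c\|x\|\|y\|$ and $\|s-1-2it\alpha^0\|\le C(\sqrt c\,t^2+m^{-1/2}|t|)$. By \eqref{eq:count}, the ratio equals
\[
t^2-\tfrac12+O\big((\sqrt c+m^{-1/2})(1+|t|)^3\big).
\]
Altogether,
\[
\Ex e^{itU}=e^{-t^2/2}\Big(1+\frac i2\sqrt c\,(t^3-t)\Big)+O\big((c+\varrho)|t|(1+|t|)^{-2}\big).
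\]
The main term is the Fourier--Stieltjes transform of
\[
\Phi_c(x):=\Phi(x)+\tfrac12\sqrt c\,x^2\Phi'(x).
\]
For $c^{-1/8}\le|t|\le1/c$, both the main term and $\Ex e^{itU}$ are $O(c^2)$, the latter by \eqref{eq:ibp}. Esseen's inequality gives $\sup_x|\Pr(U\le x)-\Phi_c(x)|\le C(c+\varrho)$. The remainder in \eqref{eq:U} adds $O(n^{\eps/3}c)$, which is $O(c^{1-\eps})$ because $n\le c^{-3}$.
\end{proof}

\paragraph{Long orders.}
In Lemmas~\ref{lem:local}--\ref{lem:iso} and Propositions~\ref{pro:compare} and~\ref{pro:white} we assume $m\ge n^{1/3}$. In Lemmas~\ref{lem:local} and~\ref{lem:decay} we also allow $w$ to be replaced by
\[
w^\tau=\sqrt\tau\,w+\sqrt{1-\tau}\,w^0,\qquad0\le\tau\le1,
\]
where the $w_j^0$ are independent standard complex normal variables, independent of $w$. For every $\tau$, distinct classes $\{j,-j\}$ are independent, $\Ex E_j=0$, and $w_j^\tau$ is standard complex normal when $2j\ne0$. The two lemmas hold uniformly in $\tau$.

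Place the index $j$ at the point $\theta_j=j/K$ of the circle $\mathbb R/m\mathbb Z$, and divide the circle into cells $I_k=[k,k+1)$, $k\in\mathbb Z_m$. Extend $g\in\cP$ to the circle by $g[\theta]=\sum_{s=1}^m\check g_se^{2\pi is\theta/m}$. For a Lipschitz function $g$ on the circle, let $|g|_k=\operatorname{ess\,sup}_{I_k}(|g|+|g'|)$. Put $\omega(k)=1+|k|$ and
\[
\xi_k=1+K^{-1/2}\max_J\Big\|\sum_{\theta_j\in J}E_j\Big\|,
\]
where $J$ ranges over the subintervals of $I_k$. The inequalities of Doob and Marcinkiewicz--Zygmund give $\|\xi_k\|_{L^q}\le C_q$; to have independent summands, split the cell at $m/2$ if necessary.

\begin{lemma}[Local Lower Bound]\label{lem:local}
Let $\eps,D>0$ and $R=n^\eps$. If $K\ge K_0(\eps,D)$, then with probability at least $1-C_{\eps,D}n^{-D}$ there are numbers $\nu_k\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] $\sum_{|k-k_0|\le r}\xi_k^2\nu_k\le Cr$ for all $k_0$ and all $r\ge R$, where $C$ is absolute.
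\item[(b)] For all $g\in\cP$ and all positive weights with $\rho_k\le\omega(k-k')\rho_{k'}$,
\[
\sum_k\frac{\rho_k}{\nu_k}|g|_k^2\le3\sum_k\rho_k\,e_k(g),\qquad\text{where }\ e_k(g)=\frac1K\sum_{\theta_j\in I_k}|v_jg(j)|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be a large absolute integer, to be fixed below; until then, $C$ does not depend on $A$. Call $j$ \emph{large} if $2\le|w_j|\le3$ and \emph{small} if $|w_j|\le1/2$. For an integer $1\le\ell\le\lceil\log n\rceil$, put $d=A\ell$ and cut the window $[k-\ell,k+\ell)$ into $8d$ half-open intervals of length $1/(4A)$. An interval is \emph{good} if it contains at least $K/(10^3A)$ large points and at least as many small points. The window is \emph{good} if at least $4d$ of its intervals are good.

\emph{Step 1: a good window controls $|g|_k$.}
Let $g_k^\star=\max_{k'}\omega(k-k')^{-3}|g|_{k'}$. Choose a kernel $\mathcal K$ on $\mathbb R$ whose Fourier transform is smooth, compactly supported and equal to one on $[0,2\pi]$. Then $g=g*\mathcal K$ and $|\mathcal K^{(d)}(\theta)|\le C^d(1+|\theta|)^{-5}$, so $|g^{(d)}|\le C^dg_k^\star$ on the window. The Taylor polynomial $B=(B_1,B_2)^\top$ of $g$ at $k$, of degree $d-1$, therefore satisfies
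\begin{equation}\label{eq:taylor}
|g-B|+|g'-B'|\le(C/A)^dg_k^\star\quad\text{on the window.}
\end{equation}

Choose $2d$ good intervals, no two adjacent, numbered from left to right. In the $i$-th choose a point $t_i=\theta_{j_i}$, large for even $i$ and small for odd $i$, that minimizes $|v_jg(j)|$ among the points of its type. Then
\begin{equation}\label{eq:select}
|v_{j_i}g(j_i)|^2\le10^3A\sum_{|k'-k|\le\ell}e_{k'}(g).
\end{equation}
Since $|i-i'|/(4d)\le|t_i-t_{i'}|/\ell\le2$, the numbers $\mu_i=\prod_{i'\ne i}\ell/|t_i-t_{i'}|$ lie in $[C^{-d},C^d]$. The real polynomial $\Theta=|B_2|^2-|B_1|^2$ has degree at most $2d-2$. Its divided difference on the $2d$ points therefore vanishes:
\[
\sum_i(-1)^i\mu_i\Theta(t_i)=0 .
\]
Let $y_i=w_{j_i}B_1(t_i)+B_2(t_i)$. At a large point $4|B_1|^2\le2|B_2|^2+2|y_i|^2$, and at a small point $4|B_2|^2\le2|B_1|^2+8|y_i|^2$. In both cases
\[
|B(t_i)|^2\le3(-1)^i\Theta(t_i)+8|y_i|^2 .
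\]
Multiplying by $\mu_i$ and summing gives $\max_i|B(t_i)|\le C^d\max_i|y_i|$. Lagrange interpolation then gives $|B|_k\le C^d\max_i|y_i|$. By \eqref{eq:taylor},
\[
|g|_k\le C^d\max_i|v_{j_i}g(j_i)|+(C/A)^dg^\star_k .
\]
Fix $A$ so that $C/A\le1/4$. With \eqref{eq:select}, we obtain an absolute constant $A_1$ such that
\begin{equation}\label{eq:local}
|g|_k^2\le\sum_{k'}\omega(k-k')^{-6}\Big(e^{A_1\ell}e_{k'}(g)+\frac18|g|_{k'}^2\Big).
\end{equation}

\emph{Step 2: good windows are short.}
If $2j\ne0$, each of the two types has probability greater than $1/60$. By Hoeffding's inequality, an interval is bad with probability at most $e^{-\kappa K}$ for large $K$. The reflection of an interval meets at most two others, so any $4d$ intervals include $d$ independent ones. A window is thus bad with probability at most $2^{8d}e^{-\kappa Kd}\le e^{-\kappa K\ell/2}$.

Let $\ell_k$ be the least $\ell\le\lceil\log n\rceil$ for which the window at $k$ is good, and let $\ell_k=\lceil\log n\rceil$ if there is none. Outside an event of probability $n^{1-\kappa K/2}$, \eqref{eq:local} holds for every $k$ with $\ell=\ell_k$. Define
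\[
\nu_k=\sum_{k'}\omega(k-k')^{-2}e^{A_1\ell_{k'}} .
\]
Then $\nu_k\ge e^{A_1\ell_k}$ and $\nu_{k'}\le\omega(k-k')^2\nu_k$. Multiply \eqref{eq:local} by $\rho_k/\nu_k$ and sum over $k$. Since $\sum_k\omega(k)^{-3}<2$, the last term contributes at most a quarter of the left side. This gives (b).

\emph{Step 3: averages.}
Let $X_k=\xi_k^4+e^{2A_1\ell_k}$. For $K\ge K_0(q)$, we have $\Ex X_k\le C$ and $\|X_k\|_{L^q}\le C_q$. Each $X_k$ depends only on points within distance $\lceil\log n\rceil$ of $k$. Hence these variables split into $O(\log n)$ families, each consisting of independent variables, and
\[
\Big\|\sum_{|k-k_0|\le r}(X_k-\Ex X_k)\Big\|_{L^q}\le C_q\sqrt r\log n .
\]
Take $q$ large in terms of $\eps$ and $D$. By Markov's inequality and a union bound, $\sum_{|k-k_0|\le r}X_k\le Cr$ for all $k_0$ and all $r\ge R$, with the required probability. This gives (a), because $\xi_k^2\nu_k\le\sum_h\omega(h)^{-2}(X_k+X_{k+h})$.
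\end{proof}

For $\eta\in\{0,1/n\}$, let $G_\eta$ be the inverse of $P(V+\eta I)P$ on $\cP$, extended by zero on $\cP^\perp$. Write $G=G_0$. Bounds on $G$ include the assertion that it exists.

\begin{lemma}[Decay of the Inverse]\label{lem:decay}
For every $j$, we have $\sum_l(1+|l-j|)\|G_\eta(l,j)\|^2\prec1$. Consequently $\|G_\eta\|_1$, $\|G_\eta\|$ and $\|G_\eta\|_\infty$ are $O_\prec(1)$.
\end{lemma}

\begin{proof}
Fix $0<\eps<1$ and work on the event of Lemma~\ref{lem:local}. Part (b) shows that $G_\eta$ exists. Let $\delta$ be a unit vector supported at $j$, let $g=G_\eta\delta$, and let $\theta_j\in I_{k_0}$. Put
\[
\rho(\theta)=(R+|\theta-k_0|)^{1-\eps},\qquad r_k=R+|k-k_0|,\qquad\cE=\sum_k\rho(k)\nu_k^{-1}|g|_k^2 .
\]
The function $h=\rho g-P(\rho g)$ is orthogonal to $g$. Testing $P(V+\eta I)g=P\delta$ against $P(\rho g)$ and using Lemma~\ref{lem:local}(b), we get
\begin{equation}\label{eq:energy}
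C^{-1}K\cE\le\langle\rho g,Vg\rangle\le|P(\rho g)(j)|+|\langle h,Eg\rangle| .
\end{equation}

The function $h$ is the restriction to the grid of
\[
h[\theta]=\sum_l\mathsf p(\theta-\theta_l)\big(\rho(\theta)-\rho(\theta_l)\big)g(l),\qquad\mathsf p(\theta)=\frac1n\sum_{s=1}^me^{2\pi is\theta/m},
\]
and $|\mathsf p|+|\mathsf p'|\le C/(K(1+|\theta|))$. For $\theta\in I_k$ and $\theta_l\in I_{k'}$, both $|\rho(\theta)-\rho(\theta_l)|$ and $|\rho'(\theta)|$ are at most $C\omega(k-k')\max(r_k,r_{k'})^{-\eps}$. Therefore
\[
|h|_k\le C\sum_{k'}\max(r_k,r_{k'})^{-\eps}|g|_{k'},\qquad|P(\rho g)(j)|\le CR\sum_kr_k^{-\eps}|g|_k .
\]
Summation by parts in each cell gives $|\langle h,Eg\rangle|\le C\sqrt K\sum_k\xi_k|h|_k|g|_k$.

Let $\cE_i$ be the part of $\cE$ coming from the shell $2^iR\le r_k<2^{i+1}R$, $i\ge0$. By Cauchy--Schwarz and Lemma~\ref{lem:local}(a), the sum of $\xi_k|g|_k$ over this shell is at most $C(2^iR)^{\eps/2}\cE_i^{1/2}$. Since $\xi_k\ge1$, \eqref{eq:energy} becomes
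\[
\cE\le\frac{CR}K\sum_i2^{-i\eps/2}\cE_i^{1/2}+\frac C{\sqrt K}\sum_{i,i'}2^{-|i-i'|\eps/2}\cE_i^{1/2}\cE_{i'}^{1/2}
\le\frac{C_\eps R}K\cE^{1/2}+\frac{C_\eps}{\sqrt K}\cE .
\]
For $K\ge4C_\eps^2$ this gives $\cE\le4C_\eps^2R^2/K^2$. Lemma~\ref{lem:local}(a) also gives $\max_k\nu_k\le CR$. Hence
\[
\sum_l(1+|l-j|)|g(l)|^2\le CK^2\sum_kr_k|g|_k^2\le CK^2n^\eps R\,\cE\le C'_\eps n^{4\eps}.
\]
This proves the first assertion. Cauchy--Schwarz gives $\|G_\eta\|_1\prec1$, and the other two bounds follow because $G_\eta$ is Hermitian.
\end{proof}

We return to the original variables $w$. Since $F=\ee-GV\ee$, we have $\|F\|_\infty\prec1$. Put $Q=VF$, so that $Q\in\cP^\perp$.

\begin{lemma}[Linear Functionals]\label{lem:iso}
There is a deterministic number $\beta=\beta_{n,m}\in[0,2]$ such that, uniformly over deterministic unit vectors $z$,
\[
|\langle z,F-\ee\rangle|+|\langle z,Q-\beta\ee\rangle|\prec1 .
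\]
In particular, $|\check F_s|+|\check Q_s|\prec n^{-1/2}$ for $s\ne0$, and $S_{n,m}=-\langle Pu,F-\ee\rangle\prec\sqrt c$.
\end{lemma}

\begin{proof}
Let $\eta=1/n$, $V_\eta=V+\eta I$, $F_\eta=\ee-G_\eta V_\eta\ee$ and $Q_\eta=V_\eta F_\eta$. Then $F-F_\eta=\eta GF_\eta$, so $\|F-F_\eta\|+\|Q-Q_\eta\|\prec n^{-1/2}$. It suffices to treat $H=\langle z,F_\eta\rangle$ and $H=\langle z,Q_\eta\rangle$.

These are smooth functions of $w\in\mathbb C^n=\mathbb R^{2n}$. Since $\|G_\eta\|\le n$, they and their first two derivatives are bounded by polynomials in $n$ and $\|w\|$. We may thus pass between domination and moment bounds.

Let $y=-G_\eta z$ in the first case and $y=(I-G_\eta V_\eta)z$ in the second. For derivatives $\partial,\partial'$ in real coordinates, $\partial F_\eta=-G_\eta(\partial V)F_\eta$ and $\partial y=-G_\eta(\partial V)y$. Hence
\begin{align*}
\partial H&=\langle y,(\partial V)F_\eta\rangle,\\
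\partial'\partial H&=\big\langle y,\big[\partial'\partial V-(\partial V)G_\eta(\partial'V)-(\partial'V)G_\eta(\partial V)\big]F_\eta\big\rangle .
\end{align*}
By Lemma~\ref{lem:decay}, $\|y\|\prec1$ and $\|F_\eta\|_\infty\prec1$ at $w^\tau$, uniformly in $\tau$. If $\partial$ belongs to $w_l$, then $\partial V$ is supported at $l$ and has norm at most $C(1+|w_l|)$. So $|\nabla H|\prec1$, and the Poincar\'e inequality gives $H(w)-\Ex H(w)\prec1$.

Let $\Sigma^1$ and $\Sigma^0$ be the real covariance matrices of $w$ and $w^0$. Gaussian integration by parts gives
\[
\frac d{d\tau}\Ex H(w^\tau)=\frac12\sum_{a,b}(\Sigma^1-\Sigma^0)_{ab}\,\Ex\,\partial_a\partial_bH(w^\tau).
\]
The entries of $\Sigma^1-\Sigma^0$ are bounded, and they vanish unless $a$ belongs to some $w_l$ and $b$ to $w_{-l}$. Lemma~\ref{lem:decay} gives $\|G_\eta(l,-l)\|\prec(1+|2l|)^{-1/2}$, and $\partial_a\partial_bV=0$ unless $2l=0$. Up to a factor $O_\prec(1)$, the sum of the relevant $|\partial_a\partial_bH|$ is thus at most
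\[
\sum_l|y(l)|(1+|2l|)^{-1/2}\le C\|y\|\sqrt{\log n}\prec1 .
\]
It follows that $\Ex H(w)-\Ex H(w^0)\prec1$.

It remains to compute the means at $w^0$. The shift $j\mapsto j+1$ preserves $\cP$, $\ee$ and the law of $w^0$. So $\Ex F_\eta(j)$ and $\Ex Q_\eta(j)$ do not depend on $j$. Elements of $\cP$ sum to zero, hence $\Ex F_\eta=\ee$. The symmetry $w^0\mapsto-w^0$ changes the sign of the second component of $Q_\eta$, hence $\Ex Q_\eta=\beta\ee$. Finally,
\[
n\beta=\Ex\langle\ee,Q_\eta\rangle=\Ex\langle F_\eta,V_\eta F_\eta\rangle ,
\]
which lies between $0$ and $\Ex\langle\ee,V_\eta\ee\rangle=n+1$.
\end{proof}

The next two proofs also use the dual solution
\begin{equation}\label{eq:dual}
g=Gu\in\cP,\qquad h=Vg-u\in\cP^\perp,\qquad\|g\|_1+\|h\|_1\prec1 ,
\end{equation}
where the bound follows from Lemma~\ref{lem:decay}.

\begin{proposition}[Change of Sample Size]\label{pro:compare}
Let $n\le n'\le2n$, $m'\ge (n')^{1/3}$ and $|m/n-m'/n'|\le2/n$. Couple two white noise samples of sizes $n$ and $n'$ so that $w_j=w'_j$ for all integers $|j|<n/2$. Then $S_{n,m}-S_{n',m'}\prec n^{-1/2}$.
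\end{proposition}

\begin{proof}
Primes refer to the second sample. Regard functions on $\mathbb Z_n$ or $\mathbb Z_{n'}$ as periodic functions on $\mathbb Z$. Fix a smooth real function $\vartheta$ supported in $[-1/4,1/4]$ with $\vartheta(0)=1$, and put
\[
\tilde x(t)=\sum_{j\in\mathbb Z}\vartheta(j/n)x(j)e^{-2\pi ijt},\qquad[x,y]=\sum_{j\in\mathbb Z}\vartheta(j/n)^2x(j)^*y(j)=\int_0^1\tilde x(t)^*\tilde y(t)\,dt .
\]
We have $\tilde x(t)=\sum_s\check x_s\Psi(t-s/n)$, with $s/n'$ in place of $s/n$ for the second sample. Here $\Psi(t)=\sum_j\vartheta(j/n)e^{-2\pi ijt}$. By Poisson summation, $|\Psi(t)|\le C_kn(1+n|t|)^{-k}$ on $\mathbb R/\mathbb Z$ for every $k$.

Let $x$ belong to $\cP$ or $\cP'$, let $y$ belong to $\cP^\perp$ or $(\cP')^\perp$, and suppose $\|x\|_\infty+\|y\|_\infty\prec1$. Up to a displacement of $2/n$, the coefficients of $x$ sit in the arc $[0,c]$ and those of $y$ in $[c,1]$. At distance more than $n^{\eps-1}$ from $\{0,c\}$, one of $\tilde x$ and $\tilde y$ is therefore $O_\prec(n^{-10})$. Only a set of length $4n^{\eps-1}$ contributes to the integral, and so
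\begin{equation}\label{eq:layer}
\|\tilde x\|_\infty\prec a_1,\quad\|\tilde y\|_\infty\prec a_2\quad\Longrightarrow\quad[x,y]\prec a_1a_2/n\qquad(a_1,a_2\ge1).
\end{equation}

Put $f=F-\ee\in\cP$ and $q=Q-\beta\ee\in\cP^\perp$, and define $f',q'$ likewise. Lemma~\ref{lem:iso}, applied on a grid of mesh $n^{-3}$ in $t$, shows that $\|\tilde x\|_\infty\prec\sqrt n$ for $x=f,q,f',q'$. It also gives $[\ee,x]\prec\sqrt n$ for these four functions. By \eqref{eq:dual}, $\|\tilde g\|_\infty+\|\tilde h\|_\infty\prec1$.

Since $V_j=V'_j$ is Hermitian wherever $\vartheta(j/n)\ne0$, we have $[F,Q']=[Q,F']$. Expanding both sides and using \eqref{eq:layer} gives $(\beta-\beta')[\ee,\ee]\prec\sqrt n$. As $[\ee,\ee]\ge\kappa n$, we get $\beta-\beta'\prec n^{-1/2}$. Finally, $u=Vg-h$ gives
\[
S_{n',m'}-S_{n,m}=[u,f-f']=[g,q-q']+(\beta-\beta')[g,\ee]-[h,f-f'] .
\]
The first and last terms are $O_\prec(n^{-1/2})$ by \eqref{eq:layer}. So is the middle term, because $[g,\ee]\prec1$.
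\end{proof}

\begin{proposition}[Reduction to White Noise]\label{pro:white}
We have $Z_{n,m}=S_{n,m}/\sqrt c+O_\prec(m^{-1/2})$.
\end{proposition}

\begin{proof}
For $y\in\cP$, the function $M^{-1}y$ is within $Ce^{-\kappa m}\|y\|$ of a function with coefficients in $\{1,\dots,2m\}$. Lemma~\ref{lem:decay} at order $2m$, together with \eqref{eq:VY}, therefore shows that the inverse of $PV^YP$ on $\cP$ has $\ell_2$ norm $O_\prec(1)$.

We use the approximate solutions $\bar F=\ee+PMF$ and $\bar g=PMg$. The differences $MF-\bar F$ and $Mg-\bar g$ have coefficients only at $m+1,\dots,m+p$. By Lemma~\ref{lem:iso}, $|\check F_s|\prec n^{-1/2}$ for $s\neq0$. By \eqref{eq:dual}, $|\check g_s|+|\check h_s|\prec1/n$ for all $s$. Hence $\|MF-\bar F\|_\infty$ and $\|Mg-\bar g\|$ are $O_\prec(n^{-1/2})$, and \eqref{eq:VY} gives
\[
\|V^Y\bar F-(M^{-1})^*Q\|_\infty\prec n^{-1/2},\qquad\|V^Y\bar g-(M^{-1})^*(u+h)\|\prec n^{-1/2}.
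\]

For $y\in\cP^\perp$, the second component of $P(M^{-1})^*y$ vanishes. In the first component, the coefficient of index $s\in\{1,\dots,m\}$ is $\sum_{k>m-s}\psi_k\check y_{s+k}$. The sum of the moduli of these coefficients is at most $C\max_{s\ne0}|\check y_s|+Ce^{-\kappa n}|\check y_0|$. We apply this to $y=Q$ and $y=h$, and note that $(M^{-1})^*u=u/\phi(1)$. The result is
\[
\|PV^Y\bar F\|_\infty\prec n^{-1/2},\qquad\|PV^Y\bar g-Pu/\phi(1)\|\prec n^{-1/2}.
\]

Now let $y=F^Y-\bar F\in\cP$. Then $PV^Yy=-PV^Y\bar F$, so $\|y\|\prec1$. Since $\|\bar g\|_1\prec1$,
\[
\frac{\langle u,y\rangle}{\phi(1)}=\langle\bar g,PV^Yy\rangle+O_\prec(n^{-1/2})=-\langle\bar g,PV^Y\bar F\rangle+O_\prec(n^{-1/2})\prec n^{-1/2}.
\]
It follows that
\[
1-\sum_{s=1}^m\hat\phi_s^{(m)}=\langle u,F^Y\rangle=\phi(1)(1-S_{n,m})+O_\prec(n^{-1/2}).
\]
For $s\le p$, the bound $|\check y_s|\le\|y\|/\sqrt n$ and Lemma~\ref{lem:iso} give $\hat\phi_s^{(m)}=\phi_s+O_\prec(n^{-1/2})$. Subtracting these $p$ coefficients, we obtain
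\[
(m-p)\bar\phi_{p,m}=\phi(1)S_{n,m}+O_\prec(n^{-1/2}).
\]
The claim follows from \eqref{eq:var} and $S_{n,m}\prec\sqrt c$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Realize white noise samples of all sizes on one probability space, using a single sequence $(w_j)_{j\in\mathbb Z}$ for the indices $|j|<n/2$. For even $n$, add an independent real normal variable at $j=n/2$. Write $S_n(\lambda)=S_{n,\lfloor\lambda n\rfloor}$.

Fix $0<\eps<1/6$. Apply Proposition~\ref{pro:compare} along the sizes $n_1,2n_1,4n_1,\dots$, with a last step to $n$. Both the errors and the exceptional probabilities form geometric series. Hence there are $c_0$ and $C$, depending only on $\eps$, such that
\begin{equation}\label{eq:chain}
\Pr\big(|S_n(\lambda)-S_{n_1}(\lambda)|>Cn_1^{\eps-1/2}\big)\le C/n_1\qquad(0<\lambda\le c_0,\ \ n\ge n_1\ge\lambda^{-2}).
\end{equation}
The restriction $n_1\ge\lambda^{-2}$ ensures that each order is at least the cube root of its sample size.

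By Proposition~\ref{pro:short}, we may assume that $m>n^{2/3}$ and that $c$ is small. Take $\lambda=c$, $n_1=\lfloor c^{-3}\rfloor\le n$ and $m_1=\lfloor cn_1\rfloor$. Then $m_1\le n_1^{2/3}$ and $m_1/n_1=c(1+O(c^2))$. Also $n^\eps m^{-1/2}\le c^{1-3\eps}$. Proposition~\ref{pro:white} and \eqref{eq:chain} show that, outside an event of probability $O(c^3)$,
\[
\big|Z_{n,m}-S_{n_1,m_1}/\sqrt c\,\big|\le Cc^{1-3\eps}.
\]
By Proposition~\ref{pro:short} with $p=0$, the distribution function of $\sqrt{n_1/m_1}\,S_{n_1,m_1}$ is within $Cc^{1-\eps}$ of $\Phi_c$. Since $(1+|x|)|\Phi_c'(x)|$ is bounded, it follows that $\sup_x|\Pr(Z_{n,m}\le x)-\Phi_c(x)|\le Cc^{1-3\eps}$. As $\eps$ was arbitrary, this proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:range} and \ref{cor:log}}
\begin{proof}
The maximum of $\frac12x^2\Phi'(x)$ is $1/(e\sqrt{2\pi})$. Theorem~\ref{thm:main} with $\eps=1/4$ thus gives
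\[
\Big|\frac{\Delta_{n,m}}{\sqrt c}-\frac1{e\sqrt{2\pi}}\Big|\le C\Big(c^{1/4}+\frac{\log^2(2m)}{\sqrt m}\Big).
\]
This proves (a), (b) and sufficiency in (c). If $\bar p_n/n\not\to0$, then for every sufficiently small $\lambda>0$ the order $m=\lfloor\lambda n\rfloor$ is at most $\bar p_n$ along a subsequence. For small $\lambda$, the display shows that $\Delta_{n,m}$ stays bounded away from zero. This proves necessity.

For Corollary~\ref{cor:log}, note that $Z_{n,m}^{\log}\le x$ if and only if $Z_{n,m}\le y$, where $y=(1-e^{-\sqrt c\,x})/\sqrt c$. For $|x|\le\log(1/c)$ we have $y=x-\frac12\sqrt c\,x^2+O(c|x|^3)$, so $\Phi_c(y)=\Phi(x)+O(c^{1-\eps})$. Theorem~\ref{thm:main} gives the bound for these $x$, and monotonicity extends it to the two tails.
\end{proof}

\subsection{Proof of Theorem \ref{thm:prop}}
\begin{proof}
Use \eqref{eq:chain} and Proposition~\ref{pro:white} with $\eps=1/10$. The threshold $c_0$ in the latter comes only from Lemmas~\ref{lem:decay} and~\ref{lem:iso}, so it does not depend on $\phi$. For $\lambda$ below an absolute constant, \eqref{eq:chain} shows that $S_n(\lambda)$ is Cauchy in probability. Call its limit $S(\lambda)$.

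Let $c=m/n\to\lambda$, and fix a large $n_1$. For all large $n$, the integers $\lfloor cn_1\rfloor$ and $\lfloor\lambda n_1\rfloor$ differ by at most one. Consider the list
\[
S_{n,m}=S_n(c),\qquad S_{n_1}(c),\qquad S_{n_1}(\lambda),\qquad S(\lambda).
\]
By \eqref{eq:chain} and Proposition~\ref{pro:compare}, consecutive entries differ by at most $Cn_1^{-2/5}$ outside an event of probability $C/n_1$. Hence $S_{n,m}\to S(\lambda)$ in probability. By Proposition~\ref{pro:white}, $Z_{n,m}$ converges to the law $\mathcal L_\lambda$ of $S(\lambda)/\sqrt\lambda$, which depends on $\lambda$ alone.

Let $H_\lambda$ be its distribution function. Passing to the limit in Theorem~\ref{thm:main} for $p=0$ gives $\sup_x|H_\lambda(x)-\Phi_\lambda(x)|\le C\lambda^{3/4}$, with $C$ absolute. For $x\in\{-1,0,1\}$ and small $\lambda$, it follows that
\[
\Phi^{-1}(H_\lambda(x))=x+\tfrac12\sqrt\lambda\,x^2+O(\lambda^{3/4}).
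\]
The second difference of these three values is $\sqrt\lambda+O(\lambda^{3/4})$, which is nonzero for $\lambda$ below an absolute constant. For a normal law the left side would be affine in $x$. So $\mathcal L_\lambda$ is not normal.
\end{proof}

\end{document}
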